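# Local maximum likelihood with several parameters: Exact minimax bounds and an application to stochastic frontiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Local maximum likelihood smooths all $k$ parameter functions of a conditional density with one kernel and one bandwidth. This paper determines what is lost by doing so. We consider a regular family, an interior point, and given bounds on the second-order Taylor remainders of the parameter functions. For any smooth function of the local parameter, we obtain the exact asymptotic minimax length of an equal-tailed confidence interval. The bound applies to all estimators. It is attained by a combination of local linear fits whose bandwidths come from the knots of a lasso path. A single fit attains it if and only if the information matrix satisfies an explicit inequality. With suitable kernels $k$ fits always attain it, whereas $k-1$ fits can be arbitrarily inefficient.

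The results are applied to the normal–half normal frontier model, with curvature bounds on the frontier, the log variance parameter and the log of the inefficiency-to-noise ratio $\lambda$. When $\lambda\to0$ after $n\to\infty$, the constant of the best single fit diverges. With nine or more regressors, the minimax constant converges to that of ordinary Gaussian regression.

*JEL classification:* C13; C14

*Keywords:* Local maximum likelihood; Minimax efficiency; Optimal kernel; Stochastic frontier

## 1. Introduction

To measure the efficiency of a firm, one must separate the technology from inefficiency and from noise. In the stochastic frontier (SF) model of Aigner et al. (1977), each of the three is described by its own parameters. Kumbhakar, Park, Simar and Tsionas (2007), hereafter KPST, let all three vary with the inputs. More generally, they consider a conditional density $g(y,\theta(x))$ with $\theta(x)\in\mathbb R^k$ and $x\in\mathbb R^d$. They prove that the local linear likelihood estimator is asymptotically normal at the rate $n^{-2/(d+4)}$. Related multiparameter theory is given by Aerts and Claeskens (1997).

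Later SF work has studied profile likelihood (Martins-Filho and Yao, 2015), least squares methods (Simar et al., 2017) and inference (Parmeter et al., 2024). These papers analyze particular estimators. They leave open whether the bias and variance found by KPST are the best available. The question matters in SF models because the information matrix becomes singular as inefficiency vanishes (Azzalini, 1985; Lee, 1993), so that the constants can be very large.

For one unknown function the answer is classical. Building on Sacks and Ylvisaker (1978), Fan (1993) and Fan et al. (1997) show that local linear regression with the Epanechnikov kernel is minimax among linear estimators and nearly minimax among all estimators. Donoho (1994) reduces Gaussian problems of this type to a modulus of continuity, and Armstrong and Kolesár (2018, 2020) develop the consequences for confidence intervals and kernel choice. With several functions, Fan and Zhang (1999) show that a common bandwidth is suboptimal when the functions have different orders of smoothness. That explanation is not available in the setting of KPST, where every component has order two.

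Our purpose is to settle the question in that setting. We obtain four results.

1. We find the exact minimax bound and the vector-valued kernel that attains it. The kernel is a lasso solution path evaluated at the penalty $|u|^2/2$.
2. We give a necessary and sufficient condition for the KPST estimator to attain the bound. For a single component of $\theta$, we also find the exact order of its worst loss in terms of a condition number.
3. We show that exactly $k$ local fits are needed in general. Even with the uniform kernel, $k$ bandwidths come within a factor 12 of the bound, whatever the values of $k$, $d$ and the information matrix.
4. In the SF model, in the coordinates chosen by KPST, the efficiency of their frontier estimator tends to zero like $\lambda^{\min(d,8)/(d+4)}$. For $d\ge9$ the singularity of the information has no effect on the limit of the minimax constant.

The lower bound uses the hardest one-dimensional subfamily method of Donoho (1994) and the rescaling argument of Donoho and Low (1992). Penalized least squares also yields optimal weights in the regression problem of Armstrong et al. (2020). To our knowledge, the solution of the vector problem, its realization by local likelihood fits, and results 2–4 are new.

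Section 2 states the general results and Section 3 discusses computation. Section 4 treats the SF model and Section 5 concludes. Section 6 contains the regularity conditions and the proofs.

## 2. Main results

### 2.1. The model

The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. The regressor has density $p$, and $Y_i$ has conditional density $g(y,\theta(X_i))$ with $g$ known. Let $q=\log g$, let $q_1$ and $q_2$ be its gradient and Hessian in $\theta$, and let $\rho(\theta)$ be the Fisher information.

Fix an interior point $x$ and a value $\theta^\circ$ inside the parameter set $\Theta$. The target is $\tau=T(\theta(x))$ for a smooth real function $T$. Write
$$
a=\nabla T(\theta^\circ),\qquad \Omega=\{p(x)\rho(\theta^\circ)\}^{-1},\qquad b_n=n^{-1/(d+4)},\qquad \varepsilon_n=b_n^2 .
$$

Let $C_0,\dots,C_k>0$, and let $\delta_n\to0$ with $\delta_n/\varepsilon_n\to\infty$. The class $\mathcal F_n$ consists of the measurable $\theta:\mathbb R^d\to\Theta$ such that $|\theta(x)-\theta^\circ|\le\delta_n$ and
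$$
|\theta_j(x')-\theta_j(x)-D_j(x'-x)|\le \tfrac12C_j|x'-x|^2\quad\text{for all }x'\text{ and }j, \tag{2.1}
$$
for some matrix $D$ with rows $D_j$ and $|D|\le C_0$. This is the vector version of the class used by Fan (1993).

Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. We measure the accuracy of a sequence of estimators by
$$
L(\hat\tau)=\inf\Big\{l:\ \limsup_{n}\ \sup_{\theta\in\mathcal F_n}\ \max_{\pm}\ \mathrm P_\theta\{\pm(\hat\tau-\tau)>l\varepsilon_n\}\le\alpha\Big\}.
$$
Thus $L(\hat\tau)\varepsilon_n$ is the half-length of the shortest interval centered at $\hat\tau$ whose asymptotic error probability is at most $\alpha$ on each side. Mean squared error is considered as well.

We use two norms on $\mathbb R^k$,
$$
\|v\|=\sum_{j=1}^kC_j|v_j|,\qquad |v|_\Omega=(v^{\mathrm T}\Omega v)^{1/2},
$$
and write $e_j$ for the unit vectors. The conditions of Section 6.1 are assumed throughout.

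### 2.2. Combinations of local fits

A *kernel* is a bounded, even, compactly supported probability density $K$ on $\mathbb R^d$. Put $u_i=(X_i-x)/b_n$ and $\bar u=(1,u^{\mathrm T})^{\mathrm T}$. Let $\hat\beta$ maximize
$$
\sum_{i=1}^n q(Y_i,\beta\bar u_i)K(u_i)
$$
over the $k\times(d+1)$ matrices $\beta$ with $\beta\bar u\in\Theta$ on the support of $K$. Its first column $\hat\theta_K$ is the KPST estimator, which we call a *fit*. Any bandwidth matrix $b_nH$ with $H$ fixed can be absorbed into $K$.

Given kernels $K_1,\dots,K_N$ and vectors with $a_1+\dots+a_N=a$, define
$$
\hat\tau=T(\hat\theta_{K_1})+\sum_{l=2}^Na_l^{\mathrm T}(\hat\theta_{K_l}-\hat\theta_{K_1}),\qquad w(u)=\sum_{l=1}^Na_lK_l(u). \tag{2.2}
$$
The plug-in estimator of KPST is the case $N=1$. Set
$$
B(w)=\tfrac12\int|u|^2\|w(u)\|\,du,\qquad V(w)=\int|w(u)|_\Omega^2\,du .
$$

**Proposition 2.1.** *Along every sequence in $\mathcal F_n$, the error $(\hat\tau-\tau)/\varepsilon_n$ of (2.2), minus a nonrandom bias, converges in law to $\mathcal N(0,V(w))$. The largest absolute bias is $B(w)$, and $L(\hat\tau)=B(w)+zV(w)^{1/2}$.*

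Multiplying all bandwidths by $s$ replaces $w$ by its dilation $w_s(u)=s^{-d}w(u/s)$. This multiplies $B$ by $s^2$ and $V$ by $s^{-d}$. Put
$$
\eta=\frac4{d+4},\qquad \gamma=\eta^{-\eta}(1-\eta)^{\eta-1},\qquad G(w)=B(w)^{1-\eta}V(w)^{\eta/2}.
$$
Then $G$ is invariant under dilation, and
$$
\min_s\{B(w_s)+zV(w_s)^{1/2}\}=\gamma z^\eta G(w),\qquad \min_s\{B(w_s)^2+V(w_s)\}=\gamma G(w)^2. \tag{2.3}
$$
Interval length and asymptotic mean squared error therefore rank optimally scaled combinations in the same way.

### 2.3. The minimax bound

Let $\Gamma=\Gamma(a)$ be the infimum of $G$ over all $w:\mathbb R^d\to\mathbb R^k$ with $B(w),V(w)<\infty$ and $\int w=a$. For $\mu\in\mathbb R^k$, consider the lasso path
$$
\ell_\mu(t)=\arg\min_{v\in\mathbb R^k}\big\{\tfrac12v^{\mathrm T}\Omega v-\mu^{\mathrm T}v+t\|v\|\big\},\qquad t\ge0. \tag{2.4}
$$

**Theorem 2.1.**

*(i) There is a unique $\mu$ for which $w^*(u)=\ell_\mu(|u|^2/2)$ integrates to $a$. The minimizers of $G$ are exactly the dilations of $w^*$.*

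*(ii) Every sequence of estimators satisfies $L(\hat\tau)\ge\gamma z^\eta\Gamma$. Equality holds for a combination (2.2) of finitely many fits with spherical Epanechnikov kernels.*

*(iii) Every sequence of estimators satisfies*
$$
\liminf_n\ \varepsilon_n^{-2}\sup_{\mathcal F_n}\mathrm E(\hat\tau-\tau)^2\ge0.8\,\gamma\Gamma^2 .
$$
*The combination in (ii), with rescaled bandwidths, has $B^2+V=\gamma\Gamma^2$.*

For $k=1$, (2.4) is soft thresholding, and $w^*$ is proportional to $(h^2-|u|^2)_+$. This recovers the Epanechnikov kernel. It also shows that, for any $k$, the best single fit has
$$
\min_KG(aK)=g_d\,\|a\|^{1-\eta}|a|_\Omega^{\eta},\qquad 
g_d=\Big\{\frac d{2(d+4)}\Big\}^{1-\eta}\Big\{\frac{2(d+2)}{(d+4)\omega_d}\Big\}^{\eta/2}, \tag{2.5}
$$
where $\omega_d$ is the volume of the unit ball.

Let $\mathrm{eff}_N$ be $\Gamma$ divided by the infimum of $G$ over combinations of at most $N$ fits. It is the ratio of the minimax length to the best length available with $N$ fits. The corresponding ratio of required sample sizes is $\mathrm{eff}_N^{(d+4)/2}$.

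### 2.4. One bandwidth

**Theorem 2.2.** *We have $\mathrm{eff}_1=1$ if and only if*
$$
\|a\|\,|(\Omega a)_j|\le C_j\,a^{\mathrm T}\Omega a,\qquad j=1,\dots,k. \tag{2.6}
$$
*For $T(\theta)=\theta_1$, the condition is $|\Omega_{1j}|/\Omega_{11}\le C_j/C_1$ for all $j$.*

To interpret the condition, let $h_j\propto(\Omega_{jj}/C_j^2)^{1/(d+4)}$ be the best single bandwidth for $\theta_j$. For $T(\theta)=\theta_1$, (2.6) reads
$$
\frac{|\Omega_{1j}|}{(\Omega_{11}\Omega_{jj})^{1/2}}\le\Big(\frac{h_1}{h_j}\Big)^{(d+4)/2}.
$$
So a single fit is always optimal for the component that calls for the widest window. Another component can be improved when its estimator is sufficiently correlated with that of a component with a wider window.

Multiplying (2.6) by $|a_j|$ and summing shows that it must hold with equality whenever $a_j\ne0$. If $a$ has two nonzero entries, a single fit is therefore suboptimal for almost every $(C_1,\dots,C_k)$.

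**Theorem 2.3.** *Let $T(\theta)=\theta_1$, and let $\chi$ be the condition number of the matrix $(\Omega_{ij}/C_iC_j)$. For every $k$,*
$$
\mathrm{eff}_1\ge\chi^{-2d/(d+4)^2}.
$$
*For every $d$ there are models with $k=2$ and $\chi\to\infty$ in which this order is attained.*

### 2.5. Several bandwidths

A lasso path can have exponentially many knots (Mairal and Yu, 2012), so the combination in Theorem 2.1 may be long. The next result gives the number of fits that is really needed.

**Theorem 2.4.**

*(i) In every model, $\mathrm{eff}_k=1$.*

*(ii) For every $k\ge2$ and $d\ge1$, there are models with $T(\theta)=\theta_1$ in which $\mathrm{eff}_{k-1}$ is arbitrarily small.*

*(iii) In every model, some combination of at most $k$ fits, each with the uniform kernel on a ball, has $G(w)\le12\,\Gamma$.*

Part (i) uses kernels designed for the model. Part (ii) allows each fit its own kernel and bandwidth matrix. In part (iii) only the bandwidths and the vectors $a_l$ are chosen.

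## 3. Practical computations

The vector $\mu$ maximizes the concave function $a^{\mathrm T}\mu-\Psi(\mu)$ on $\mathbb R^k$, where
$$
\Psi(\mu)=\int\max_v\big\{\mu^{\mathrm T}v-\tfrac12v^{\mathrm T}\Omega v-\tfrac12|u|^2\|v\|\big\}\,du .
$$
The integral is radial, so each evaluation requires one lasso path. A knot $t_l$ of the final path gives a bandwidth proportional to $\sqrt{t_l}$.

The unknown $\Omega$ and $a$ can be estimated, and a single likelihood maximization on the main sample is enough. Set aside $n_0=o(n)$ observations, with $n_0\to\infty$. One fit on them, with bandwidth of order $b_{n_0}$, and its Hessian give consistent estimators $\tilde a$ and $\tilde\Omega$. Compute $w^*$ from $(\tilde a,\tilde\Omega)$, and let $\tilde w$ be the dilation that minimizes the estimated $B+zV^{1/2}$. Compute one fit $\hat\beta$ on the remaining data and set
$$
\tilde\tau=T(\hat\theta_K)+\frac1{nb_n^d}\sum_i\tilde w(u_i)^{\mathrm T}\tilde\Omega\,q_1(Y_i,\hat\beta\bar u_i), \tag{3.1}
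$$
the sum being over those data.

**Proposition 3.1.** *The estimator (3.1) satisfies $L(\tilde\tau)=\gamma z^\eta\Gamma$.*

The gains do not come from the irregular functions that (2.1) permits. The worst bias of a single fit occurs when each $\theta_j$ is quadratic on the window. Restricting $\mathcal F_n$ to twice continuously differentiable functions with Hessian norms at most $C_j$ thus leaves $L$ unchanged for a single fit, and cannot increase it for (3.1).

## 4. Illustration: the normal–half normal frontier

Let $Y=r(X)-U+W$. Given $X=x$, the terms $U\sim|\mathcal N(0,\sigma_u^2(x))|$ and $W\sim\mathcal N(0,\sigma_v^2(x))$ are independent. Following KPST, we take
$$
\theta=(r,\ \log\sigma^2,\ \log\lambda)^{\mathrm T},\qquad \sigma^2=\sigma_u^2+\sigma_v^2,\qquad\lambda=\sigma_u/\sigma_v,
$$
and impose (2.1) in these coordinates.

Mean inefficiency depends on both $\theta_2$ and $\theta_3$. By Theorem 2.2, at each $\theta^\circ$ a single fit estimates it optimally for at most one value of $C_2/C_3$.

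We now take the frontier as the target, so that $a=e_1$. The factor $p(x)^{-\eta/2}$ is common to all constants, and we set $p(x)=1$. Define
$$
c=\sqrt{2/\pi},\qquad J=\frac{3(4-\pi)^2}{\pi^3},\qquad \nu=\frac{d+4}{d+2},\qquad i_j=\int \frac{y^j\varphi(y)^2}{\Phi(-y)}\,dy,
$$
$$
\Gamma_1=g_dC_1^{1-\eta}\sigma^\eta,\qquad \Gamma_2=g_d\,c\,\sigma\,C_3^{1-\eta}J^{-\eta/2}\lambda^{(d-8)/(d+4)}.
$$
Here $\Gamma_1$ is the minimax constant of ordinary regression with $\mathcal N(0,\sigma^2)$ errors.

**Theorem 4.1.** *Fix $d$, $\sigma$ and $C_1,C_2,C_3$.*

*(i) As $\lambda\to0$, we have $\Gamma^\nu\sim\Gamma_1^\nu+\Gamma_2^\nu$, whereas*
$$
\min_KG(e_1K)\sim\Gamma_1\Big(\frac{c^2}{J\lambda^4}\Big)^{2/(d+4)}.
$$
*Hence $\mathrm{eff}_1\asymp\lambda^{\min(d,8)/(d+4)}$. The constant $\Gamma$ diverges if $d\le7$, has a finite limit greater than $\Gamma_1$ if $d=8$, and tends to $\Gamma_1$ if $d\ge9$. Moreover, $\mathrm{eff}_2\to1$.*

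*(ii) As $\lambda\to\infty$, $\mathrm{eff}_1\to\{1-i_1^2/(i_0i_2)\}^{2/(d+4)}<1$.*

The two fits in part (i) have a simple form:
$$
\hat r_{h_1}(x)+\xi\{\log\hat\lambda_{h_2}(x)-\log\hat\lambda_{h_1}(x)\},\qquad h_2\gg h_1,
$$
with $\xi=c\sigma\{\lambda+(c^2-3/2)\lambda^3\}$. For small $\lambda$, almost all the variance of $\hat r$ comes from estimating $\lambda$. Smoothing $\log\lambda$ over a wider window reduces that variance, and the resulting bias is multiplied by the small factor $\xi$. The higher the dimension, the more observations a wider window supplies.

For $d\ge9$, the best single fit needs about $8.9\,\lambda^{-4}$ times as many observations as the optimal estimator when $\lambda$ is small. Such dimensions occur in practice: the banking application of KPST has nine regressors, although its estimated $\lambda$ is not small.

## 5. Conclusions

The minimax optimality of local linear smoothing extends to multiparameter local likelihood exactly when (2.6) holds. Otherwise the estimator can be improved by combining it with fits at other bandwidths, and Theorem 2.1 gives the limit of any improvement. In the SF model the gain is unbounded as inefficiency vanishes.

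The analysis is pointwise and takes the curvature bounds as given. In Theorem 4.1 the limits in $\lambda$ are taken after $n\to\infty$, and the curvature bound is on $\log\lambda$. We do not claim that the constant 12 is sharp.

## 6. Regularity conditions and proofs

### 6.1. Regularity conditions

(A1) The set $\Theta$ is compact and convex, with $\theta^\circ$ in its interior. The densities $g(\cdot,\theta)$, $\theta\in\Theta$, have a common support and define distinct laws.

(A2) The function $q$ is three times continuously differentiable in $\theta$ near $\Theta$. On $\Theta$, it and these derivatives are bounded in absolute value by a function $Q(y)$ with $\sup_{\Theta}\mathrm E_\theta Q(Y)^3<\infty$.

(A3) On $\Theta$, $\mathrm E_\theta q_1=0$ and $\mathrm E_\theta q_1q_1^{\mathrm T}=-\mathrm E_\theta q_2=\rho(\theta)$. The matrix $\rho(\theta^\circ)$ is positive definite.

(A4) The density $p$ is continuous and positive at $x$.

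(A5) The function $T$ is continuously differentiable near $\Theta$, and $a\ne0$.

The SF model satisfies (A1)–(A3) on any compact convex neighborhood of $\theta^\circ$. The envelope can be taken polynomial, and the map from $\theta$ to the first three moments is injective with nonsingular Jacobian.

Every positive definite $\Omega$ occurs in some model. Take $p(x)=1$, $\theta^\circ=0$ and $g(y,\theta)\propto\exp\{\theta^{\mathrm T}\Omega^{-1/2}P(y)\}$ on $[0,1]$, where $P$ lists the orthonormal Legendre polynomials of degrees $1,\dots,k$. In examples we therefore specify only $\Omega$ and the $C_j$.

### 6.2. Proof of Proposition 2.1

Take $\theta_n\in\mathcal F_n$ with matrices $D_n$. Put
$$
\beta_n=(\theta_n(x),\,b_nD_n),\qquad R_n(u)=\{\theta_n(x+b_nu)-\beta_n\bar u\}/\varepsilon_n .
$$
Then $\beta_n\to(\theta^\circ,0)$ and $|R_{nj}(u)|\le C_j|u|^2/2$. Note that $nb_n^d\varepsilon_n^2=1$. By Scheffé's lemma and (A2), $\rho(\theta)$ and $\mathrm E_\theta q(Y,t)$ are continuous.

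Expand $q_1(Y_i,\beta_n\bar u_i)$ about $\theta_n(X_i)$. Uniformly for bounded $u_i$, its conditional mean is $\varepsilon_n\rho(\theta^\circ)R_n(u_i)+o(\varepsilon_n)$ and its conditional variance is $\rho(\theta^\circ)+o(1)$. For bounded, compactly supported $w$, put
$$
S_n(w)=\varepsilon_n\sum_iw(u_i)^{\mathrm T}\Omega\,q_1(Y_i,\beta_n\bar u_i).
$$
The absolute third moments of the summands total $O(\varepsilon_n)$. Lyapunov's theorem gives
$$
S_n(w)-\int w^{\mathrm T}R_n\ \xrightarrow{\ d\ }\ \mathcal N(0,V(w)). \tag{6.1}
$$

The admissible matrices $\beta$ form a fixed compact set with $(\theta^\circ,0)$ in its interior. The local likelihood times $\varepsilon_n^2$ converges pointwise in probability to
$$
p(x)\int\mathrm E_{\theta^\circ}q(Y,\beta\bar u)K(u)\,du .
$$
Its Lipschitz constant is $O_p(1)$, so the convergence is uniform. By (A1) and the information inequality, the limit has the unique maximizer $(\theta^\circ,0)$. Thus $\hat\beta-\beta_n=o_p(1)$.

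At $\beta_n$, the normalized gradient is $O_p(\varepsilon_n)$ by (6.1), and the normalized Hessian tends to $-(\int\bar u\bar u^{\mathrm T}K)\otimes\Omega^{-1}$. The third derivatives are uniformly $O_p(1)$. Since $\int uK=0$, expanding the likelihood equations gives
$$
\hat\beta-\beta_n=O_p(\varepsilon_n),\qquad v^{\mathrm T}\{\hat\theta_K-\theta_n(x)\}=\varepsilon_nS_n(vK)+o_p(\varepsilon_n) \tag{6.2}
$$
for each $v\in\mathbb R^k$. By the delta method, $(\hat\tau-\tau)/\varepsilon_n=S_n(w)+o_p(1)$.

Finally, $|\int w^{\mathrm T}R_n|\le B(w)$. Both signs are attained by taking $\beta_n=(\theta^\circ,0)$ and $R_{nj}(u)=\pm C_j\,\mathrm{sign}(w_j(u))|u|^2/2$. The formula for $L$ follows. □

### 6.3. Proof of Theorem 2.1

*Part (i).* Let $\|\mu\|_*=\max_j|\mu_j|/C_j$. The solution $\ell=\ell_\mu(t)$ of (2.4) is continuous in $(\mu,t,\Omega)$ and is characterized by
$$
\|\mu-\Omega\ell\|_*\le t,\qquad \ell^{\mathrm T}(\mu-\Omega\ell)=t\|\ell\|. \tag{6.3}
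$$
It vanishes for $t\ge\|\mu\|_*$.

The integrand of $\Psi$ is the conjugate of a strongly convex function, and its gradient in $\mu$ is $\ell_\mu(|u|^2/2)$. Hence $\Psi$ is differentiable, with $\nabla\Psi(\mu)=\int\ell_\mu(|u|^2/2)\,du$. It is positive away from zero and homogeneous of degree $2+d/2$. So $a^{\mathrm T}\mu-\Psi(\mu)$ has a maximizer, and there $\int w^*=a$.

Put $\Lambda(w)=B(w)+V(w)/2$. At each $u$, the value $w^*(u)$ uniquely minimizes the integrand of $\Lambda(w)-\mu^{\mathrm T}\int w$. Thus $w^*$ is the unique minimizer of $\Lambda$ subject to $\int w=a$. As $w^*$ is continuous and $\mu=\Omega w^*(0)$, the vector $\mu$ is unique too. Direct calculation gives
$$
\min_s\Lambda(w_s)=c_d\,G(w)^\nu,\qquad \nu=(d+4)/(d+2), \tag{6.4}
$$
with $c_d>0$ depending only on $d$. This proves (i).

*Attainment.* Given the sign pattern of $\ell$, conditions (6.3) make $\ell$ an affine function of $t$. The pattern occurs on a set defined by linear inequalities in $t$, hence on an interval. The path is therefore piecewise linear with finitely many knots, a familiar property of the lasso (Efron et al., 2004). Since it eventually vanishes,
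$$
\ell_\mu(t)=\sum_lv_l\,(t_l-t)_+
$$
for some vectors $v_l$. So $w^*$ and its dilations have the form (2.2) with Epanechnikov kernels. Proposition 2.1 and (2.3) give the attainment statements in (ii) and (iii).

*Lower bounds.* Write $B=B(w^*)$, $V=V(w^*)$ and $f(u)=s^2\Omega w^*(u/s)$. By (6.3),
$$
\|f(u)-f(0)\|_*\le\tfrac12|u|^2,\qquad a^{\mathrm T}f(0)=s^2(B+V),\qquad I(f):=\int f^{\mathrm T}\Omega^{-1}f=s^{d+4}V. \tag{6.5}
$$
For $|t|\le1$ and large $n$, the function $\theta^\circ+t\varepsilon_nf((\cdot-x)/b_n)$ belongs to $\mathcal F_n$. Its target is $T(\theta^\circ)+t\varepsilon_na^{\mathrm T}f(0)+o(\varepsilon_n)$. By (A2), (A3) and Taylor expansion, its log likelihood ratio against $t=0$ is
$$
tZ_n-\tfrac12t^2I(f)+o_p(1),\qquad Z_n\xrightarrow{\ d\ }\mathcal N(0,I(f)).
$$
These experiments thus converge to a normal shift.

For (ii), choose $s$ so that $I(f)=z^2$. Suppose $L(\hat\tau)<t\,a^{\mathrm T}f(0)$ for some $t\in(0,1)$. The sign of $\hat\tau-T(\theta^\circ)$ then tests $t$ against $-t$ with each limiting error at most $\alpha$. In the normal shift, the two errors sum to at least $2\Phi(-tz)>2\alpha$, a contradiction. Hence
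$$
L(\hat\tau)\ge s^2(B+V)=B(w_s^*)+zV(w^*_s)^{1/2}\ge\gamma z^\eta\Gamma .
$$

For (iii), we use the following result of Donoho et al. (1990): the minimax squared error for the mean of $\mathcal N(m,1)$ with $|m|\le m_0$ is at least $0.8\,m_0^2/(1+m_0^2)$. Take $s^{d+4}=1/B$. The Hájek–Le Cam asymptotic minimax theorem gives the lower bound
$$
0.8\,\frac{\{a^{\mathrm T}f(0)\}^2}{1+I(f)}=0.8\,s^4B(B+V)=0.8\{B(w_s^*)^2+V(w_s^*)\}\ge0.8\,\gamma\Gamma^2.\qquad\square
$$

### 6.4. Proofs of Theorems 2.2 and 2.3

**Proof of Theorem 2.2.** By Theorem 2.1(i) and (2.5), $\mathrm{eff}_1=1$ if and only if $\ell_\mu(t)=m(t_0-t)_+\,a$ for some $m,t_0>0$. For such a path, (6.3) at $t=0$ gives $\mu=mt_0\Omega a$. For $0<t<t_0$ it then gives
$$
m\|\Omega a\|_*\le1,\qquad m\,a^{\mathrm T}\Omega a=\|a\|,
$$
which imply (2.6).

Conversely, assume (2.6). Put $m=\|a\|/a^{\mathrm T}\Omega a$, choose $t_0$ so that $m\int(t_0-|u|^2/2)_+\,du=1$, and put $\mu=mt_0\Omega a$. The path $m(t_0-t)_+\,a$ satisfies (6.3) for every $t\ge0$. □

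We record two facts. First, $\Gamma$ is subadditive in $a$, because $\gamma\Gamma=\min\{B+V^{1/2}\}$. Second, for any $v\ne0$,
$$
\Gamma\ge\frac{g_d\,|a^{\mathrm T}v|}{\|v\|_*^{1-\eta}\,(v^{\mathrm T}\Omega^{-1}v)^{\eta/2}}. \tag{6.6}
$$
To see this when $a^{\mathrm T}v\neq0$, apply the case $k=1$ to $v^{\mathrm T}w/a^{\mathrm T}v$. Then use $|v^{\mathrm T}w|\le\|v\|_*\|w\|$ and $|v^{\mathrm T}w|^2\le(v^{\mathrm T}\Omega^{-1}v)|w|_\Omega^2$.

**Proof of Theorem 2.3.** Rescale the coordinates so that all $C_j=1$. Let $\omega_-$ and $\omega_+$ be the extreme eigenvalues of $\Omega$, and let $m=\max_j|\Omega_{1j}|/\Omega_{11}$. Then $m^2\le\omega_+/\Omega_{11}$. Taking $v=\Omega e_1$ and $v=e_1$ in (6.6) gives
$$
\mathrm{eff}_1\ge m^{-(1-\eta)},\qquad \mathrm{eff}_1\ge(\omega_-/\Omega_{11})^{\eta/2}\ge(m^2/\chi)^{\eta/2}.
$$
The geometric mean of these bounds, with weights $\eta$ and $1-\eta$, is $\chi^{-\eta(1-\eta)/2}=\chi^{-2d/(d+4)^2}$.

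For sharpness, take $C_1=C_2=1$ and $|v|_\Omega^2=\delta^2v_1^2+(\delta^\eta v_1+v_2)^2$ with $\delta\to0$. Then $\chi\sim\delta^{-2}$ and $|e_1|_\Omega\ge\delta^\eta$. By (2.5),
$$
\Gamma(e_1)\le\Gamma(e_1-\delta^\eta e_2)+\Gamma(\delta^\eta e_2)\le3g_d\delta^\eta .
$$
Hence $\mathrm{eff}_1\le3\delta^{\eta(1-\eta)}$. □

### 6.5. Proof of Theorem 2.4

*Part (i).* By (6.3), $\mu^{\mathrm T}\ell_\mu(t)>0$ whenever $\ell_\mu(t)\ne0$. The path lies in the cone generated by its finitely many nonzero values at $t=0$ and at the knots. Rescale these values to lie in the hyperplane $\mu^{\mathrm T}v=1$, and enclose them in a simplex of that hyperplane with vertices $v_1,\dots,v_k$. The coordinates of $w^*$ in this basis are nonnegative, bounded, radial and compactly supported. Normalizing the nonzero ones gives the required kernels.

*Part (ii).* For $R\ge2$, put $h_j=R^j$, $C_j=h_j^{-2}$ and
$$
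|v|_\Omega^2=h_1^dv_1^2+\sum_{j\ge2}h_j^d(v_1+v_j)^2 .
$$
Given $w$, let $\kappa_1=w_1$ and $\kappa_j=w_1+w_j$ for $j\ge2$. The constraint $\int w=e_1$ says that each $\kappa_j$ integrates to one. Since $\sum_{j\ge2}C_j\le C_1/2$,
$$
\tfrac12\sum_jC_j|\kappa_j|\le\|w\|\le\tfrac32\sum_jC_j|\kappa_j| .
$$
Taking $\kappa_j$ uniform on the ball of radius $h_j$ shows that $\Gamma=O(1)$ as $R\to\infty$.

Suppose that combinations of $k-1$ fits had bounded $G$ along a sequence $R\to\infty$. After dilation, both $B$ and $V$ are bounded. Then
$$
\int|u|^2|\kappa_j|=O(h_j^2),\qquad\int\kappa_j^2=O(h_j^{-d}).
$$
Let $\mathcal A_j=\{R^{j-1/2}<|u|\le R^{j+1/2}\}$. By the Markov and Cauchy–Schwarz inequalities, the integral of $|\kappa_j|$ outside $\mathcal A_j$ is $O(R^{-1}+R^{-d/4})$. The matrix $(\int_{\mathcal A_i}\kappa_j)$ therefore tends to the identity. But $\kappa_1,\dots,\kappa_k$ lie in the span of $k-1$ kernels, so this matrix is singular. The contradiction proves $\mathrm{eff}_{k-1}\to0$.

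*Part (iii).* We use an alternating choice of levels, as in the $K$-divisibility construction of interpolation theory (Brudnyi and Krugljak, 1991). The main point is that it stops after at most $k$ steps.

*Step 1: the levels.* For $y\ge0$, let
$$
E(y)=\min\{|a-v|_\Omega:\ \|v\|\le y\},
$$
with minimizer $v(y)$. The function $E$ is continuous and nonincreasing, and it vanishes exactly for $y\ge\|a\|$.

Set $A_0=0$. As long as $E(3A_{i-1})>0$, choose $A_i>3A_{i-1}$ with
$$
E_i:=E(A_i)=E(3A_{i-1})/3 .
$$
The procedure stops at a finite $N$ with $E(3A_N)=0$. Note that $E_{i+1}\le E_i/3$.

*Step 2: $N\le k$.* Put $v_0=0$, $v_N=a$, and $v_i=v(A_i)$ for $0<i<N$. We show that the $N$ increments $v_i-v_{i-1}$ are linearly independent.

Otherwise $\sum_i x_i(v_i-v_{i-1})=0$, with $x_j=1=\max_i|x_i|$ for some $j$. The numbers $y_i=1-x_i$ lie in $[0,2]$. They satisfy $y_j=0$ and $a=\sum_iy_i(v_i-v_{i-1})$. Let $v$ be the part of this sum with $i<j$. Summation by parts gives
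$$
v=\sum_{1\le i<j}(y_i-y_{i+1})v_i,\qquad a-v=\sum_{j\le i<N}(y_{i+1}-y_i)(a-v_i).
$$
Consequently,
$$
\|v\|\le2\sum_{i<j}A_i\le3A_{j-1},\qquad |a-v|_\Omega\le2\sum_{j\le i<N}E_i<3E_j=E(3A_{j-1}).
$$
This contradicts the definition of $E$.

*Step 3: the estimator.* Put $a_i=v(3A_i)-v(3A_{i-1})$ for $1\le i\le N$. These vectors sum to $a$, and
$$
\|a_i\|\le4A_i,\qquad|a_i|_\Omega\le4E_i .
$$
Define $h_i$ and $m_i$ by
$$
\tfrac12A_ih_i^2=\frac{E_i^2}{\omega_dh_i^d}=m_i,
$$
and put $M=\sum_im_i$. The $h_i$ decrease. Let $K_i$ be uniform on the ball of radius $h_i$. For $i\le l$ we have $\int K_iK_l=1/(\omega_dh_i^d)$. Also $\sum_{l>i}E_l\le E_i/2$. Thus, for any index set $\mathcal I$,
$$
\int\Big(\sum_{i\in\mathcal I}E_iK_i\Big)^2\le2\sum_{i\in\mathcal I}m_i. \tag{6.7}
$$
The combination $w^\circ=\sum_ia_iK_i$ therefore has $B(w^\circ)\le4M$ and $V(w^\circ)\le32M$.

*Step 4: comparison with any $w$.* Let $\int w=a$, and let $\mathcal I$ be the set of $i$ with $\int_{|u|>h_i}\|w\|>A_i$. A sum of distinct $A_i$ is at most $3/2$ times its largest term. Hence
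$$
B(w)=\int_0^\infty\!\!\int_{|u|^2>2t}\|w(u)\|\,du\,dt\ \ge\int_0^\infty\max_{i\in\mathcal I}A_i1\{2t<h_i^2\}\,dt\ \ge\frac23\sum_{i\in\mathcal I}m_i .
$$
For $i\notin\mathcal I$, the vector $\int_{|u|>h_i}w$ is feasible in the definition of $E(A_i)$. So $\int_{|u|\le h_i}|w|_\Omega\ge E_i$, and
$$
\int|w|_\Omega\sum_{i\notin\mathcal I}E_iK_i\ge\sum_{i\notin\mathcal I}m_i .
$$
The Cauchy–Schwarz inequality and (6.7) give $V(w)\ge\frac12\sum_{i\notin\mathcal I}m_i$.

We have shown that $M\le\frac32B(w)+2V(w)$ for every $w$ with integral $a$. Apply this to the dilation $w$ of $w^*$ with $3B(w)=4V(w)$. It yields
$$
B(w^\circ)\le12B(w),\qquad V(w^\circ)\le128V(w)\le12^2V(w).
$$
Hence $G(w^\circ)\le12\,\Gamma$. □

### 6.6. Proof of Proposition 3.1

The function $a^{\mathrm T}\mu-\Psi(\mu)$ is jointly continuous in $(\mu,a,\Omega)$. It tends to $-\infty$ as $|\mu|\to\infty$, locally uniformly in $(a,\Omega)$. Its unique maximizer is therefore continuous in $(a,\Omega)$.

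Section 6.2 shows that $(\tilde a,\tilde\Omega)$ is consistent along every sequence in $\mathcal F_n$. So $\tilde w$ converges uniformly, in probability, to the optimal dilation $w$ of $w^*$. With probability tending to one, its support lies in a fixed ball.

Condition on the reserved observations and expand (3.1) about $\beta_n$. By (6.2) and the moment calculations preceding (6.1),
$$
\tilde\tau-\tau=a^{\mathrm T}\{\hat\theta_K-\theta_n(x)\}+\varepsilon_nS_n(w)-\int w(u)^{\mathrm T}(\hat\beta-\beta_n)\bar u\,du+o_p(\varepsilon_n).
$$
Since $w$ is even and integrates to $a$, the first and third terms cancel. The conclusion follows from (6.1) and (2.3). □

### 6.7. Proof of Theorem 4.1

The variable $Z=(Y-r)/\sigma$ has density $2\varphi(y)\Phi(-\lambda y)$. With $M(y)=\varphi(y)/\Phi(-y)$, the three scores are
$$
S_1=\frac{Z+\lambda M(\lambda Z)}\sigma,\qquad S_2=\frac{Z^2-1+\lambda ZM(\lambda Z)}2,\qquad S_3=-\lambda ZM(\lambda Z).
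$$

*Part (i).* The identity $M'=M(M-y)$ shows that all derivatives of $M$ have polynomial growth. It also gives
$$
M(y)=c+c^2y+m_2y^2+O(y^3),\qquad m_2=c(2c^2-1)/2 .
$$
Let $v=(\xi,\,2c^2\lambda^2,\,1)^{\mathrm T}$, with $\xi$ as in Section 4. Substitution yields
$$
\sum_jv_jS_j=-m_2\lambda^3(Z^3-3Z)+O(\lambda^4)
$$
in $L^2$, and $6m_2^2=J$. By dominated convergence, the information matrix in the basis $(e_1,e_2,\lambda^{-3}v)$ tends to $\mathrm{diag}(\sigma^{-2},1/2,J)$. Therefore, uniformly in $y\ne0$,
$$
|y|_\Omega^2\sim\sigma^2y_1^2+2y_2^2+\frac{(y^{\mathrm T}v)^2}{J\lambda^6}. \tag{6.8}
$$
In particular $\Omega_{11}\sim c^2\sigma^2/(J\lambda^4)$, and (2.5) gives the assertion for one fit.

Consider two problems with $k=1$ and $a=1$. Their variances and curvature bounds are
$$
(s_1^2,\ C_1)\quad\text{and}\quad(s_2^2,\ \xi C_3),\qquad s_1^2=\sigma^2,\quad s_2^2=\xi^2/(J\lambda^6).
$$
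Let $K_l$ be the Epanechnikov kernel that minimizes $\Lambda$ in problem $l$. Denote its radius by $h_l$ and the minimum by $\Lambda_l$. By (6.4),
$$
\Lambda_l\sim c_d\Gamma_l^\nu,\qquad l=1,2.
$$
Put $f_l=s_l^2K_l$. By (6.5),
$$
\Lambda_l=f_l(0)-\tfrac12s_l^{-2}\!\int f_l^2,
$$
and both terms on the right are $O(\Lambda_l)$.

The radius $h_1$ is fixed, whereas $h_2^{d+2}\propto s_2^2/\xi\to\infty$. Thus
$$
\frac{\int K_1K_2}{(\int K_1^2\int K_2^2)^{1/2}}=O\big((h_1/h_2)^{d/2}\big)\to0. \tag{6.9}
$$

For the upper bound, take $w=(e_1-\xi e_3)K_1+\xi e_3K_2$. By (6.8),
$$
|e_1-\xi e_3|_\Omega\sim s_1,\qquad|\xi e_3|_\Omega\sim s_2 .
$$
Also $\|e_1-\xi e_3\|\to C_1$ and $\|\xi e_3\|=\xi C_3$. With (6.9), this gives $\Lambda(w)\le(1+o(1))(\Lambda_1+\Lambda_2)$.

For the lower bound, note that any $f$ with $\|f(u)-f(0)\|_*\le|u|^2/2$ satisfies
$$
a^{\mathrm T}f(0)=\int w^{*\mathrm T}f+\int w^{*\mathrm T}\{f(0)-f\}\le\Lambda(w^*)+\tfrac12I(f). \tag{6.10}
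$$
The three components of $e_1f_1+\xi^{-1}vf_2$ have curvature bounds $C_1+\xi C_3$, $2c^2\lambda^2C_3$ and $C_3$. So, for small $\lambda$, we may use
$$
f=\frac{e_1f_1+\xi^{-1}vf_2}{1+\xi C_3/C_1}
$$
in (6.10). We have $a^{\mathrm T}f(0)\sim f_1(0)+f_2(0)$. The limit of the information matrix and (6.9) give $I(f)\sim\sum_ls_l^{-2}\int f_l^2$. Hence $\Lambda(w^*)\ge(1-o(1))(\Lambda_1+\Lambda_2)$.

By (6.4), $\Gamma^\nu\sim\Gamma_1^\nu+\Gamma_2^\nu$. The upper bound used two fits, so $\mathrm{eff}_2\to1$. The other assertions follow by comparing powers of $\lambda$.

*Part (ii).* As $\lambda\to\infty$, a change of variable gives, for $j=0,1,2$,
$$
\lambda\,\mathrm E\{(\lambda Z)^jM(\lambda Z)^2\}\to c\,i_j,\qquad \mathrm E\{|Z^2-1|\,|\lambda Z|^jM(\lambda Z)\}=O(\lambda^{-1}).
$$
The covariance matrix of $(\sigma\lambda^{-1/2}S_1,\ S_2,\ \lambda^{1/2}S_3)$ therefore tends to
$$
\begin{pmatrix}ci_0&0&-ci_1\\0&1/2&0\\-ci_1&0&ci_2\end{pmatrix}.
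$$
Here $i_1>0$ because $1/\Phi(-y)$ is increasing, and $i_1^2<i_0i_2$ by the Cauchy–Schwarz inequality.

Put $\zeta=\Omega_{13}/\Omega_{33}$. Inverting the limit shows that
$$
\rho_{11}\asymp\lambda,\qquad\Omega_{33}\asymp\lambda,\qquad\zeta=O(\lambda^{-1}),\qquad|e_1-\zeta e_3|_\Omega^2\sim\rho_{11}^{-1}.
$$
Subadditivity and (2.5) give
$$
\Gamma\le(1+o(1))\,g_dC_1^{1-\eta}\rho_{11}^{-\eta/2}+O(\lambda^{-1+\eta/2}).
$$
The last term is negligible because $\eta<1$. Inequality (6.6) with $v=e_1$ gives the matching lower bound. Thus
$$
\mathrm{eff}_1\sim(\rho_{11}\Omega_{11})^{-\eta/2}\to\{1-i_1^2/(i_0i_2)\}^{\eta/2}.\qquad\square
$$
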